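# Offline Zero-Sum Markov Games When Each Player Pays Its Own KL Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of KL-regularized zero-sum Markov games credits each player with the penalty its opponent pays. Two agents that each run ordinary KL-regularized reinforcement learning receive no such credit. The conventions are equivalent for one step, but over several steps the second defines a general-sum game. We determine when that game has a unique equilibrium that can be learned offline at the fast rate. The answer depends on the *stake* $\beta=\eta R$, where $\eta^{-1}$ weights the penalty and $R$ bounds the total reward. We find the exact region of equilibrium payoffs and deduce that the equilibrium is unique for all horizons, state spaces, action sets and reference policies if and only if $\beta\le\beta_c=5.9864\ldots$. Below $\beta_c$, pessimism-free self-play with two critics recovers it at rate $\widetilde{\mathcal O}(1/n)$. Above $\beta_c$, every method can need a number of samples doubly exponential in the horizon, even with uniform coverage and a unique equilibrium.

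## 1 Introduction

**Table 1.** Worst-case KL error in recovering the equilibrium from $n$ samples per step, under uniform coverage. Logarithms and dependence on $\beta$ are omitted. The first row is a baseline (Remark C.3), and the others are our results.

| Penalty | Stake | Always unique | Statistical rate |
|---|---|---|---|
| Transferred | any $\beta$ | yes | $\mathrm{poly}(H)/n$ |
| Own | $\beta\le1$ | yes | $H^2/n$ or better |
| Own | $\beta<\beta_c$ | yes | $e^{\mathcal O(H)}/n$; exponential cost unavoidable if $\beta>2+\log3$ |
| Own | $\beta>\beta_c$ | no | no faster than $n^{-(2/3)^{H-H_0}}$ |

KL regularization toward a reference policy makes zero-sum games easier to solve and to learn. It selects a unique equilibrium, makes self-play converge in the last iterate, and permits statistical rates of order $1/n$. Chen et al. (2026) develop this program for offline Markov games through two algorithms, ROSE and SOS-MD, and name multi-turn language-model training as an application.

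Their value function subtracts Player 1's penalty and adds Player 2's. We call this the *transfer game*. In their Section 3.2 they interpret it as letting Player 2 maximize its own reward minus its own penalty. We call the game with that objective for both players the *own-KL game*. It is the game that results from training each side with the usual KL-penalized objective (Ouyang et al., 2022).

The interpretation is correct for one step, because a player cannot affect its opponent's penalty. It fails for two steps. Let Player 1 choose between deciding the winner by a fair coin and handing the move to Player 2. In the latter case Player 2 wins only by taking an action of reference probability $e^{-3\eta/4}$. For large $\eta$, Player 1 hands over the move in the transfer game: it almost surely loses, but collects a penalty worth about $3/4$ of the prize. In the own-KL game it takes the coin. This leads to our question:

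> *If each player pays only its own KL penalty, when does regularization still select a unique equilibrium that offline data can recover at the fast rate?*

Our contributions are the following.

1. **Exact Payoff Region.** We describe in closed form the payoffs that equilibria can produce. This gives the largest possible equilibrium KL expenditure over all horizons.

2. **Sharp Uniqueness Threshold.** All games of stake $\beta$ have a unique equilibrium exactly when $\beta\le\beta_c=6+2W_0(-e^{-5})$, where $W_0$ is the principal Lambert function.

3. **Statistical Transition at the Same Constant.** Below $\beta_c$, a two-critic version of SOS-MD attains the $1/n$ rate under coverage of the equilibrium alone. Above $\beta_c$, the best possible exponent of $n$ tends to zero geometrically in $H$.

4. **Computational Separation.** For large stakes, finding a policy with small Nash gap is PPAD-hard already at $H=2$.

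## 2 Related Work

**Regularized Zero-Sum Games.** The transfer convention is standard in planning and optimization (Grau-Moya et al., 2018; Savas et al., 2019; Cen et al., 2021), in online learning (Nayak et al., 2025), and in offline learning (Zhang et al., 2026; Chen et al., 2026). The distinction between the conventions is known. For entropy, Sokota et al. (2023) call them the MiniMaxEnt and MaxEnt objectives. We know of no earlier sharp uniqueness condition or statistical separation for the latter.

**General-Sum Games.** Our stage equilibria are logit equilibria (McKelvey and Palfrey, 1995). The closest offline work is Chen and Zhang (2026), who obtain a $1/n$ Nash gap in one-step general-sum games. Chen et al. (2023) give sufficient conditions for uniqueness in entropy-regularized affine Markov games. We use Rosen's (1965) monotonicity method and the classical bifurcation of logit coordination games (Brock and Durlauf, 2001). What is new is the exact amount of coordination that KL costs can create from zero-sum rewards.

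**Contests and Sensitivity.** An own-KL game is a dynamic contest in which effort is measured in nats. Races, wars of attrition and the dissipation of prizes are classical subjects (Maynard Smith, 1974; Harris and Vickers, 1987; Konrad and Kovenock, 2009). We optimize over all contest rules for the KL cost. Our doubly exponential bound amplifies a perturbation by repeated roots, in the spirit of Etessami and Yannakakis (2010). Our argument for $\beta\le1$ is a discrete analogue of the small-data theory of quadratic backward stochastic differential equations (Tevzadze, 2008).

## 3 Preliminaries

### 3.1 Markov Games and Stakes

A game has horizon $H$, finite state and action sets, transition kernels $P_h$, initial distribution $\rho$, and reference policies $\pi^{\rm ref}_{h,i}$. Actions outside the reference support are removed. Player 1 receives $r_h(s,a,b)\ge0$ and Player 2 receives $-r_h(s,a,b)$.

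The rewards along every feasible path, from any step and state, sum to at most $R$. The **stake** is $\beta=\eta R$. Rewards in $[0,1]$ allow $R=H$, while a game that is simply won or lost has $R=1$ at every horizon.

### 3.2 Own-KL Value Functions

We multiply payoffs by $\eta$, so that they are measured in nats, and give Player 2 a constant endowment $\beta$. Values are vectors in $\mathbb R^2$. Starting from $V^\pi_{H+1}=(0,\beta)$, define

$$Q_h^\pi=\mathcal T_hV^\pi_{h+1}:=(\eta r_h,-\eta r_h)+P_hV^\pi_{h+1},$$

$$V^\pi_{h,i}(s)=\mathbb E_{\pi_h}[Q^\pi_{h,i}(s,a,b)]-\mathrm{KL}\big(\pi_{h,i}(\cdot|s)\,\|\,\pi^{\rm ref}_{h,i}(\cdot|s)\big).$$

The payoff vector is $U(\pi)=\mathbb E_\rho V_1^\pi$. If $\mathbb P^\pi$ denotes the law of a trajectory, the chain rule gives

$$U_1(\pi)+U_2(\pi)=\beta-\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\rm ref}).\tag{1}$$

### 3.3 Equilibrium

An *equilibrium* is a pair of Markov policies that are best responses to each other from every step and state. Consider a stage game with payoff matrices $(X,Y)$ and references $(p_0,q_0)$. A pair $(p,q)$ is an equilibrium of it, with values $(x,y)$, when

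$$p=p_0\,e^{Xq-x},\qquad q=q_0\,e^{Y^\top p-y}.\tag{2}$$

By soft dynamic programming, $\pi$ is an equilibrium exactly when (2) holds at each $(h,s)$ with $(X,Y)=Q_h^\pi(s,\cdot,\cdot)$. Brouwer's theorem and backward induction give existence.

When the equilibrium $\pi^\star$ is unique, we measure recovery by

$$\mathrm{Err}(\pi)=\mathrm{KL}(\mathbb P^{\pi^\star}\|\mathbb P^{\pi}).$$

We write $\mathrm{Gap}(\pi)$ for the largest increase in $U_i$ that either player $i$ can obtain by deviating alone.

### 3.4 Offline Learning with Function Approximation

At each step $h$ we observe $n$ i.i.d. transitions with $(s,a,b)\sim\mu_h$ and centered $R$-sub-Gaussian reward noise. Different steps may be dependent, so trajectory data are included.

The learner has finite classes $\mathcal Q_h$ of $[0,\beta]^2$-valued functions, each of size at most $|\mathcal Q|$. As in Chen et al. (2026), we assume completeness: $\mathcal T_hV\in\mathcal Q_h$ for every $V$ that the algorithm can form at step $h+1$. Coverage is measured through

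$$D_h^2(z)=\sup_{f,f'\in\mathcal Q_h}\frac{|f(z)-f'(z)|^2}{\mathbb E_{\mu_h}|f-f'|^2},$$

where $|\cdot|$ is the Euclidean norm and $0/0=0$. Put $C^\star=\max_h\mathbb E_{\pi^\star}D_h^2(s_h,a_h,b_h)$ and $C_\infty=\max_{h,z}D_h^2(z)$. The unilateral concentrability coefficient lies between these two.

## 4 Method: Self-Play with Two Critics

### 4.1 The KL Budget

Let $m=m(\beta)$ solve $m+e^{m-\beta}=1$, so that $0<m<\min\{1,\beta/2\}$. Define

$$K(\beta)=\beta-2m,\qquad\lambda=1-K(\beta)/4.$$

Since $m'=(1-m)/(2-m)<1/2$, the function $K$ is strictly increasing. The solution of $K(\beta)=4$ is

$$\beta_c=6+2W_0(-e^{-5})=5.9864\ldots$$

Theorem 5.1 will show that the two equilibrium $Q$-values always sum to a number in $[2m,\beta]$. The algorithm uses this interval to keep its estimated stage games close enough to zero-sum.

### 4.2 Algorithm Description

**Algorithm 1 (Two-Critic SOS-MD, for $\beta<\beta_c$).** Set $\hat V_{H+1}=(0,\beta)$ and $\gamma=\lambda/176$. For $h=H,\dots,1$:

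1. **Regression.** Fit $\tilde Q_h\in\mathcal Q_h$ by least squares to the targets $(\eta r,-\eta r)+\hat V_{h+1}(s')$.
2. **Clipping.** If $\beta>1$, form $\hat Q_h$ by clipping the sum of the two coordinates to $[2m,\beta]$ while keeping their difference. Otherwise set $\hat Q_h=\tilde Q_h$.
3. **Self-play.** At each state, write $(\hat X,\hat Y)=\hat Q_h(s,\cdot,\cdot)$. Starting from the references, iterate for $0\le t<T$:
$$p_{t+1}\propto p_t^{1-\gamma}p_0^\gamma e^{\gamma\hat Xq_t},\qquad q_{t+1}\propto q_t^{1-\gamma}q_0^\gamma e^{\gamma\hat Y^\top p_t}.$$
4. **Value update.** Set $\hat\pi_h(s)=(p_T,q_T)$ and
$$\hat V_h(s)=\big(\log\mathbb E_{p_0}e^{\hat Xq_T},\ \log\mathbb E_{q_0}e^{\hat Y^\top p_T}\big).$$

Step 3 is the SOS-MD update, also known as magnetic mirror descent (Sokota et al., 2023), with a separate critic for each player.

## 5 Theoretical Analysis

### 5.1 Equilibrium Payoffs and Uniqueness

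**Theorem 5.1 (Payoff Region).** *For every $\beta>0$, the closure of the set of equilibrium payoffs, over all games of stake $\beta$, is*

$$\Omega_\beta=\big\{(x,y):\ x+y\le\beta,\quad y\ge m-1+e^{m-x},\quad x\ge m-1+e^{m-y}\big\}.$$

*Every equilibrium vector $Q_h(s,a,b)$ also lies in $\Omega_\beta$. The supremum of $\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\rm ref})$ over these games and their equilibria is $K(\beta)$.*

In particular, however large the prize, competition can leave each player with less than one nat.

*Proof Sketch.* A chance move averages $(x,y)$. A move by Player 1 averages $(e^{-x},y)$ under its equilibrium policy, and a move by Player 2 averages $(x,e^{-y})$. The lower boundary of $\Omega_\beta$ is convex in all three coordinate systems. Jensen's inequality reduces simultaneous moves to consecutive ones, and a long race approaches $(m,m)$. The full proof is in Appendix B.

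**Theorem 5.2 (Uniqueness Threshold).** *If $\beta\le\beta_c$, every game of stake $\beta$ has exactly one equilibrium. For each $\beta>\beta_c$, some game of stake $\beta$ with two actions per player has at least three.*

Uniqueness extends to history-dependent subgame-perfect equilibria, because using histories as states preserves the stake. For rewards in $[0,1]$ the condition reads $\eta H\le\beta_c$. This constant is sharp as $H\to\infty$, since the prize in our example can be spread over the steps after the winner is decided.

### 5.2 Statistical Efficiency Below the Threshold

Let $c$ denote an absolute constant, and put

$$\mathcal E_n=\frac{\beta^2\log(2H|\mathcal Q|/\delta)}{n},\qquad\mathcal E_T=e^{-\lambda^2T/704}.$$

**Theorem 5.3 (Fast Rate).** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies the following.*

*(a) If $\beta<\beta_c$, then $\mathrm{Err}(\hat\pi)\le(c/\lambda)^{2H}(C^\star\mathcal E_n+\mathcal E_T)$.*

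*(b) If $\beta\le1$, then $\mathrm{Err}(\hat\pi)\le cH^2(C_\infty\mathcal E_n+\mathcal E_T)$, provided that this bound is at most one.*

Neither bound depends on the smallest reference probability. For fixed $\beta<\beta_c$, taking $T$ of order $H+\log n$ makes the optimization term at most $1/n$.

*Proof Sketch.* Theorem 5.1 makes every true stage game strongly monotone with margin $\lambda$. Its values are therefore Lipschitz in its payoffs, which gives (a). They need not be nonexpansive, because a change in one policy has a first-order effect on the other player's value. For (b), we charge this effect to the conditional variance of $Q^\star$, whose expected sum along a trajectory is bounded independently of $H$. Appendix C gives the details.

### 5.3 Statistical Lower Bounds

**Theorem 5.4 (Lower Bounds).** *In each case below there are constants $c_\beta>0$ and $H_0$, depending only on $\beta$, such that the claim holds for all $H>H_0$. There are two games of stake $\beta$ and horizon $H$, each with a unique equilibrium, such that every learner has the stated error on one of them with probability at least $1/4$.*

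*(a) If $\beta>\beta_c$ and $n\ge1$, the error is $\mathrm{Err}(\hat\pi)\ge c_\beta\,n^{-(2/3)^{H-H_0}}$.*

*(b) If $\beta>2+\log3$ and $n\le e^{c_\beta H}$, the error is $\mathrm{Err}(\hat\pi)\ge c_\beta$.*

*The games may depend on $n$. They have at most seven states per step and two actions per player. The data may be uniform at every step, so that $C_\infty\le28$, or may be trajectories from any behavior policy.*

By (a), a small constant error requires $n\ge\exp((3/2)^{H-H_0})$. Thus $\beta_c$ is also the exact threshold for a $1/n$ rate at all horizons. By (b), the exponential factor in Theorem 5.3(a) is necessary for $2+\log3<\beta<\beta_c$.

*Proof Sketch.* Above $\beta_c$, a stage game can be tuned to its bifurcation point while retaining a positive probability of continuing. It then turns a perturbation $\epsilon$ of its continuation value into one of order $\epsilon^{2/3}$. We chain such games. Part (b) uses an unstable symmetric orbit of a war of attrition. See Appendix D.

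### 5.4 Policies with Small Nash Gap

Theorem 5.4 concerns recovery of the equilibrium. A small Nash gap is a weaker goal, and its obstacle is computational.

**Proposition 5.5.** *For any $\beta$, omit the clipping in Algorithm 1 and replace self-play by a deterministic oracle for (2). Then $\mathrm{Gap}(\hat\pi)\le cH^2C_\infty\mathcal E_n$ with probability at least $1-\delta$.*

This is a multi-step version of the first-order cancellation of Chen and Zhang (2026).

**Theorem 5.6 (Hardness).** *Given a game with $H=2$, $R=1$, at most $N$ actions per player and $\eta=N^2$, it is PPAD-hard to compute a Markov policy pair with $\mathrm{Gap}\le N^{-4}$.*

The transfer version of the same game can be solved to this accuracy in polynomial time (Cen et al., 2021). Both proofs are in Appendix E.

## 6 Discussion

**Implications for Self-Play.** Crediting the opponent's penalty removes any shared interest in avoiding expensive play. Without that credit, the players may benefit from coordinating even though their rewards are opposed. With a win/lose reward in $\{0,1\}$, a KL coefficient of at least $1/\beta_c\approx0.167$ excludes multiple equilibria for interactions of any length. No smaller coefficient does.

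**Limitations.** The lower bounds are worst-case, and Theorem 5.4(a) uses finely tuned games. We locate the change from polynomial to exponential horizon dependence only within $[1,2+\log3]$. We do not determine the rate at $\beta=\beta_c$. Theorem 5.6 uses a growing stake, so it does not establish a computational transition at $\beta_c$.

## 7 Conclusion

When each player pays its own KL penalty, equilibrium play can consume up to $K(\beta)$ nats of the prize. While this amount is below four, the equilibrium is unique and offline self-play recovers it at the fast rate. Once it exceeds four, both guarantees fail.

## A Notation

The absolute constant $c$ may change between lines. For two stage policy pairs, define

$$J=\langle p'-p,\log(p'/p)\rangle+\langle q'-q,\log(q'/q)\rangle.$$

Pinsker's inequality gives $J\ge\|p'-p\|_1^2+\|q'-q\|_1^2$, strictly unless the pairs coincide.

Our constructions end in an absorbing state that records the winner. Player 1 receives $R$ at the last step if it has won. A win for Player 1 thus has payoff $(\beta,0)$, and a win for Player 2 has payoff $(0,\beta)$. A *draw* is a fair coin between the two. A player who is not moving has a single action.

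## B Proofs of the Structural Results

### B.1 An Invariant Region

Let $\Gamma$ be the set defined by the last two inequalities of $\Omega_\beta$. It is preserved by increasing either coordinate. On $\Gamma$ we have

$$x+y\ge x+m-1+e^{m-x}\ge2m.$$

Write $\mathsf SX=-\log\mathbb Ee^{-X}$, which is concave in $X$.

**Lemma B.1.** *If $(X,Y)$ takes finitely many values in $\Gamma$, then $(\mathbb EX,\mathbb EY)$, $(\mathsf SX,\mathbb EY)$ and $(\mathbb EX,\mathsf SY)$ lie in $\Gamma$.*

*Proof.* Both defining constraints are convex, which proves the first claim. For the second, put $z=e^{m-x}$. The constraints become $0<z<e$ and

$$y-m\ge\max\{z-1,\psi(z)\},\qquad\psi(z)=-\log(1-\log z).$$

We have $\psi(1)=0$ and $\psi'(z)=1/(z(1-\log z))\ge1$. The maximum therefore equals $z-1$ on $(0,1]$ and $\psi$ on $[1,e)$. On the latter interval $\psi'$ increases from $1$, so the maximum is convex. Hence $\Gamma$ is convex in the coordinates $(e^{-x},y)$, which is the second claim. The third follows by symmetry. ∎

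This description also identifies the boundary of $\Omega_\beta$. It consists of the arc $y=m-1+e^{m-x}$ from $(m,m)$ to $(\beta,0)$, its mirror image, and the segment from $(\beta,0)$ to $(0,\beta)$. In particular, both coordinates are nonnegative on $\Omega_\beta$.

**Lemma B.2.** *If all entries of a stage game lie in $\Omega_\beta$, so does the value vector of each of its equilibria.*

*Proof.* Take averages over $a\sim p$ and $b\sim q$. Solving (2) for $p_0,q_0$ and summing gives

$$x=\mathsf S_a\mathbb E_bX,\qquad y=\mathsf S_b\mathbb E_aY.$$

By Lemma B.1, $(\mathbb E_bX,\mathsf S_bY)\in\Gamma$ for each $a$. A second application gives $(x,\mathbb E_a\mathsf S_bY)\in\Gamma$. Concavity gives $y\ge\mathbb E_a\mathsf S_bY$, so $(x,y)\in\Gamma$. Finally, $x+y\le\mathbb E(X+Y)\le\beta$ because penalties are nonnegative. ∎

### B.2 Races

In each round of a *race*, a fair coin selects a mover. The mover either wins at once, by an action of reference probability $\kappa$, or passes. The value of $\kappa$ may depend on the round. If every mover passes, the result is a draw. By backward induction and symmetry, a race has a unique equilibrium with payoff $(\nu,\nu)$ for some $\nu$.

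**Lemma B.3.** *The infimum of $\nu$ over all races is $m$.*

*Proof.* Lemma B.2 and convexity give $\nu\ge m$. Adding a first round replaces $\nu$ by

$$F_\kappa(\nu)=\frac12\left[\log\big((1-\kappa)e^\nu+\kappa e^\beta\big)+\frac{(1-\kappa)e^\nu\,\nu}{(1-\kappa)e^\nu+\kappa e^\beta}\right].$$

We have $F_0(\nu)=\nu$ and

$$\partial_\kappa F_\kappa(\nu)\big|_{\kappa=0}=\tfrac12e^{\beta-\nu}\big(1-\nu-e^{\nu-\beta}\big),$$

which is negative for $\nu>m$. If the infimum $\nu_*$ exceeded $m$, some $\kappa$ would give $F_\kappa(\nu_*)<\nu_*$. By continuity, extending a race with $\nu$ close to $\nu_*$ would give a payoff below $\nu_*$, a contradiction. ∎

### B.3 Proof of Theorem 5.1

**Containment.** Let $\bar R_h(s)\le R$ be the largest total reward on a feasible path from $(h,s)$. We show by backward induction that every equilibrium satisfies

$$V_h(s)+(z,-z)\in\Omega_\beta\qquad\text{for }0\le z\le\beta-\eta\bar R_h(s).\tag{3}$$

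At step $H+1$ this vector is $(z,\beta-z)$. At step $h$, each feasible successor $s'$ satisfies $0\le z+\eta r_h\le\beta-\eta\bar R_{h+1}(s')$. Convexity therefore gives $Q_h(s,a,b)+(z,-z)\in\Omega_\beta$. Constant shifts do not change stage equilibria, so Lemma B.2 proves (3). Taking $z=0$ and averaging over $\rho$ gives the containments.

**Attainment.** Let Player 1 choose between winning and entering a race. As its reference distribution varies, its equilibrium probability of choosing to win covers $(0,1)$. The payoff traces the segment from $(\nu,\nu)$ to $(\beta,0)$ in the coordinates $(e^{-x},y)$. As $\nu\to m$, this converges to the first boundary arc. Symmetry gives the second arc, and an initial lottery gives their convex hull $\Omega_\beta$. The last assertion follows from (1). ∎

### B.4 Proof of Theorem 5.2

Say that a stage game has *margin* $\lambda'\in[0,1]$ if the entries of $X+Y$ lie in an interval of length $4(1-\lambda')$. Subtracting the midpoint of this interval shows that, for any two policy pairs,

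$$(p'-p)^\top(X+Y)(q'-q)\le(1-\lambda')\big(\|p'-p\|_1^2+\|q'-q\|_1^2\big)\le(1-\lambda')J.\tag{4}$$

If both pairs are equilibria, (2) shows that the left side equals $J$. The strict form of Pinsker's inequality then forces the pairs to coincide, even when $\lambda'=0$.

For $\beta\le\beta_c$, Theorem 5.1 gives margin $\lambda\ge0$ at every stage of every equilibrium. Backward induction proves uniqueness.

For $\beta>\beta_c$, choose a race with $\theta:=(\beta-2\nu)/4>1$. Add a first step with actions $a,b\in\{\pm1\}$ and uniform references. Matching actions lead to a draw, and differing actions lead to the race. Both payoff matrices equal a constant plus $\theta ab$. In terms of the mean actions, (2) becomes

$$\bar a=\tanh(\theta\bar b),\qquad\bar b=\tanh(\theta\bar a).$$

Since $\theta>1$, there are a zero, a positive and a negative solution. ∎

## C Proof of Statistical Efficiency (Theorem 5.3)

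All payoff entries in the two lemmas below lie in $[0,6]$. This covers the algorithm: clipping moves $(x,y)$ along the segment toward $\frac12(\beta+x-y,\beta-x+y)$, so it preserves $[0,\beta]^2$.

For equilibria and self-play iterates, the log-density relative to the reference has oscillation at most $6$, and hence magnitude at most $6$. Any two such distributions thus have density ratio at most $e^{12}$. Their KL divergence is then within absolute constant factors of their squared Hellinger distance.

### C.1 Optimization Error

**Lemma C.1.** *Suppose that $(X,Y)$ has margin $\lambda'>0$ and equilibrium $(p,q)$. Self-play with $\gamma=\lambda'/88$ satisfies*

$$\Lambda_T:=\mathrm{KL}(p\|p_T)+\mathrm{KL}(q\|q_T)\le12\,e^{-\lambda'^2T/176}.$$

*Proof.* Put $\ell=\log(p_t/p)$ and $f=X(q_t-q)-\ell$. Then $p_{t+1}\propto p_te^{\gamma f}$. Up to a constant, $f$ equals $Xq_t-\log(p_t/p_0)$, so its oscillation is at most $12$. Using $e^z\le1+z+z^2$ for $z\le1$ gives

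$$\mathrm{KL}(p\|p_{t+1})-\mathrm{KL}(p\|p_t)\le\gamma\langle p_t-p,f\rangle+\gamma^2\,\mathrm{Var}_{p_t}f.$$

Since $\ell/(1-e^{-\ell})\le1+|\ell|\le13$, we have $\mathbb E_{p_t}\ell^2\le13\langle p_t-p,\ell\rangle$. Also $\|X(q_t-q)\|_\infty\le3\|q_t-q\|_1$.

Let $J$ compare $(p_t,q_t)$ with $(p,q)$. The two players' variances sum to at most $(26+18)J$. By (4), their first-order terms sum to at most $-\gamma\lambda'J$. Thus $\Lambda_{t+1}\le\Lambda_t-\lambda'^2J/176$. The claim follows from $J\ge\Lambda_t$ and $\Lambda_0\le12$. ∎

### C.2 Stability of a Stage Game

**Lemma C.2.** *Let $(X,Y)$ have margin $\lambda>0$ and equilibrium $(p,q)$. Let $(\hat p,\hat q)$ be any equilibrium of $(\hat X,\hat Y)=(X,Y)+W$, and let $w$ be the resulting change in the value vector. With expectations under $p\times q$, put*

$$\tau^2=\mathbb E|W-\mathbb EW|^2,\qquad\sigma^2=\mathrm{Var}\,X+\mathrm{Var}\,Y.$$

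*(i) We have $J\le c\tau^2/\lambda^2$ and $|w|\le(c/\lambda)(\mathbb E|W|^2)^{1/2}$.*

*(ii) If $\lambda\ge0.95$ and $|W|\le M\le1$ everywhere, then $|w-\mathbb EW|\le(1+cM)\sigma\tau/\lambda+c\tau^2$.*

*Proof.* Write $\hat p=p(1+u)$ and $\hat q=q(1+v)$, and set $\chi^2=\mathbb Eu^2+\mathbb Ev^2$. Let $B\in[1,e^{12}]$ be the largest entry of $1+u$ and $1+v$. Equation (2) gives

$$J=(\hat p-p)^\top(X+Y)(\hat q-q)+\mathbb E[u(1+v)W_1]+\mathbb E[v(1+u)W_2].\tag{5}$$

Centering $W$ does not change the last two terms. Moreover $u\log(1+u)\ge u^2/B$, and likewise for $v$. By (4) and Cauchy–Schwarz, $\lambda\chi^2/B\le\lambda J\le B\chi\tau$. Therefore

$$\chi\le B^2\tau/\lambda,\qquad J\le B^3\tau^2/\lambda^2.\tag{6}$$

Let $f=\hat X\hat q-Xq$, so that $\log(\hat p/p)=f-w_1$. Averaging under $p$ and under $\hat p$ gives $\langle p,f\rangle\le w_1\le\langle\hat p,f\rangle$. Hence $|w_1|\le B^2\mathbb E|W_1|+6B\chi$. The same argument applies to $w_2$, and (i) follows.

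For (ii), equation (6) gives $\chi\le cM$, so $\|f\|_\infty\le M+6\chi\le cM$. With the corresponding bound for Player 2, this improves the bound on $B$ to $1+cM$. The average under $p$ also gives

$$w_1-\mathbb EW_1=\mathbb E[vX]+\mathbb E[vW_1]+\mathrm{KL}(p\|\hat p),$$

and similarly for $w_2$. The vector $(\mathbb E[vX],\mathbb E[uY])$ has norm at most $\sigma\chi$. By (6), the remaining terms have size at most $c\tau^2$. ∎

### C.3 The Error Recursion

We use the standard least-squares bound for a finite class $\mathcal F$ of functions bounded by $\mathcal O(\beta)$. If $\mathcal F$ contains the regression function and the noise is $\mathcal O(\beta)$-sub-Gaussian, the mean squared error is at most $c\beta^2\log(2|\mathcal F|/\delta)/n$ with probability $1-\delta$.

There are at most $|\mathcal Q|$ possible functions $\hat V_{h+1}$. A union bound over these and over $h$ shows that, with probability $1-\delta$,

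$$|\tilde Q_h-\mathcal T_h\hat V_{h+1}|^2\le cD_h^2\,\mathcal E_n\quad\text{pointwise, for all }h.\tag{7}$$

Each estimated stage game has margin $\lambda/2$. For $\beta>1$ this follows from clipping, and for $\beta\le1$ it holds because the payoff sum lies in $[0,2]$. Let $\bar V_h$ be its exact value vector. Lemma C.1 gives $\Lambda_T\le12\mathcal E_T$, and Pinsker's inequality then gives $|\hat V_h-\bar V_h|^2\le c\mathcal E_T$.

Define $W_h=\hat Q_h-Q_h^\star$ and $w_h=\bar V_h-V_h^\star$, with $w_{H+1}=0$. Then

$$\tilde Q_h-Q_h^\star=P_hw_{h+1}+e_h,\qquad|e_h|^2\le c(D_h^2\mathcal E_n+\mathcal E_T).\tag{8}$$

Let $\tau_h,\sigma_h$ be the quantities of Lemma C.2 at step $h$. That lemma, the chain rule and the Hellinger triangle inequality give

$$\mathrm{Err}(\hat\pi)\le\frac c{\lambda^2}\sum_h\mathbb E_{\pi^\star}\tau_h^2+cH\mathcal E_T.\tag{9}$$

### C.4 Proof of Part (a)

Clipping is Euclidean projection onto a strip that contains $Q_h^\star$, so $|W_h|\le|\tilde Q_h-Q_h^\star|$. In $L^2(\mathbb P^{\pi^\star})$, equation (8) and Lemma C.2(i) give

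$$\|W_h\|\le(c/\lambda)\|W_{h+1}\|+c\,(C^\star\mathcal E_n+\mathcal E_T)^{1/2},$$

with $W_{H+1}=0$. Unroll this recursion and use $\mathbb E\tau_h^2\le\|W_h\|^2$ in (9). Enlarging $c$ absorbs the polynomial factors in $H$. ∎

### C.5 Proof of Part (b)

**Step 1: Bounding the total variance.** By convexity, $0.4\beta+e^{-0.6\beta}\le1$ on $[0,1]$. Hence $m\ge0.4\beta$ and $\lambda\ge0.95$.

Run $\pi^\star$ from any step and state. Let $z_t$ be $\eta$ times the reward collected before step $t$, and put $Z_t=V_t^\star(s_t)+(z_t,-z_t)$. By (3), $Z_t\in\Omega_\beta$, so $2m^2\le|Z_t|^2\le\beta^2$.

Because penalties are nonnegative, $0\le Z_t\le\mathbb E_t[Q_t^\star]+(z_t,-z_t)$ in each coordinate. Here $\mathbb E_t$ conditions on the history up to $s_t$. Squaring and applying Jensen's inequality gives $|Z_t|^2+\sigma_t^2\le\mathbb E_t|Z_{t+1}|^2$. Therefore

$$\mathbb E\sum_t\sigma_t^2\le\beta^2-2m^2\le0.68.\tag{10}$$

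**Step 2: Bounding the value errors.** Let $\bar e=\max_h\|e_h\|_\infty$ and $M=12H\bar e$. By (8) and the proviso in the theorem, we may assume that $M$ is below a small absolute constant. We prove $\|w_h\|_\infty\le M$ by backward induction.

Suppose this holds after step $h$. There is no clipping, so $|W_t|\le2M$ for $t\ge h$. Lemma C.2(i) gives $L:=\max_{t\ge h}\|w_t\|_\infty\le cM$. At any state and any step $t\ge h$,

$$|w_t|^2\le|\mathbb E_tW_t|^2+2L\,|w_t-\mathbb E_tW_t|.$$

Substitute $|\mathbb E_tW_t|^2=\mathbb E_t|W_t|^2-\tau_t^2$ and apply Lemma C.2(ii):

$$\begin{aligned}|w_t|^2+0.05\,\tau_t^2&\le\mathbb E_t|W_t|^2+\frac{2L(1+cM)}{\lambda}\sigma_t\tau_t-(0.95-cM)\tau_t^2\\&\le\mathbb E_t|W_t|^2+1.2\,L^2\sigma_t^2.\end{aligned}$$

The second line maximizes over $\tau_t$ and uses $0.95^{-3}<1.2$ with $M$ small.

By (8), $\mathbb E_t|W_t|^2\le\mathbb E_t|w_{t+1}|^2+2L\bar e+\bar e^2$. Unrolling and applying (10) yields

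$$|w_t(s)|^2+0.05\,\mathbb E\sum_{t'\ge t}\tau_{t'}^2\le0.816\,L^2+H(2L\bar e+\bar e^2).\tag{11}$$

Choose $(t,s)$ attaining $L$. If $L>12H\bar e$, the right side is less than $(0.816+\frac16+\frac1{144})L^2<L^2$, a contradiction. This completes the induction.

At $t=1$, inequality (11) now gives $\sum_h\mathbb E\tau_h^2\le cH^2\bar e^2$. Combining this with (8) and (9) proves (b). ∎

**Remark C.3 (The Transfer Baseline).** In the transfer game the value backup is nonexpansive in the supremum norm. Residuals bounded by $\bar e$ therefore give $Q$-errors at most $H\bar e$. Since $X+Y$ is constant, (5) and Pinsker's inequality give $J\le2H^2\bar e^2$ at every state. Thus ROSE has $\mathrm{Err}\le2H^3\bar e^2$ at every stake.

## D Proof of the Lower Bounds (Theorem 5.4)

### D.1 Reduction to Testing

In both constructions, the two games differ in one coin at one step. It makes Player 1 the winner with probability $1/2$ in the first game and $1/2+\epsilon$ in the second. With independent uniform samples at each step, or with trajectories, the data contain at most $n$ tosses of this coin. The KL divergence between the data laws is thus at most $4n\epsilon^2$.

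If $n\epsilon^2\le1/16$, Pinsker's inequality shows that every test errs with probability at least $1/4$ on one of the games. Suppose the two equilibria differ by $\Delta$ in total variation at an initial state of probability at least $1/2$. Testing by proximity to $\hat\pi$ then shows that

$$\mathrm{Err}(\hat\pi)\ge\Delta^2/4\tag{12}$$

with probability at least $1/4$ on one of the games.

The learner may be told both games. Their Bellman operators differ at a single step, so they also admit complete classes with $|\mathcal Q|\le2$.

### D.2 Proof of Part (a)

**Construction.** Fix the race and the number $\theta>1$ from Appendix B.4, and put $\omega=1-1/\theta$. Each level $j=k,\dots,1$ has states $s_j$ and $\bar s_j$, with actions $\pm1$ and uniform references. Play starts at $s_k$. The transitions from $s_j$ are as follows.

- With probability $1/\theta$, play moves to a draw if $a=b$ and to the race otherwise.
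- With probability $\omega$, it moves to $s_{j-1}$ if $a=1$ and to $\bar s_{j-1}$ otherwise.

The state $\bar s_j$ behaves in the same way, except that its second branch always leads to $\bar s_{j-1}$. The state $s_0$ tosses the unknown coin, and $\bar s_0$ is a draw. A waiting state delays every race to a common starting step. Thus seven states per step suffice, and $H=k+H_0$.

**Amplification.** Let $\xi_j$ be Player 1's value at $s_j$ minus its value at $\bar s_j$, so that $\xi_0=\beta\epsilon$. Put $z_j=\omega\xi_{j-1}/2$. The stage game at $s_j$ is

$$X=\text{const}+ab+z_j(1+a),\qquad Y=ab+(\text{a function of }a).$$

At $\bar s_j$ it has the same form and the same constant, with $z_j$ replaced by $0$. By (2), the mean actions at $s_j$ satisfy

$$\bar b_j=\tanh\bar a_j,\qquad\operatorname{artanh}\bar a_j-\tanh\bar a_j=z_j.$$

The function $\operatorname{artanh}x-\tanh x$ is strictly increasing, so the equilibrium is unique. On $[0,1/2]$ this function is at most $\frac49x^3+\frac13x^3\le x^3$. Hence $\bar a_j\ge\min\{1/2,z_j^{1/3}\}$ whenever $z_j\ge0$. Computing Player 1's value gives

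$$\xi_j=z_j+\log\cosh(\bar b_j+z_j)=z_j-\tfrac12\log(1-\bar a_j^2)\ge\bar a_j^2/2.$$

Thus $z_{j+1}\ge\omega\bar a_j^2/4$. Since $z_1\ge(\omega/4)^3\epsilon$, induction yields

$$\bar a_j\ge\frac\omega4\,\epsilon^{\frac12(2/3)^j}.$$

In the unbiased game, $\bar a_k=0$. Take $\epsilon=1/(4\sqrt n)$ and $\Delta=\bar a_k/2$ in (12). This gives $\mathrm{Err}(\hat\pi)\ge(\omega^2/1024)\,n^{-(2/3)^k}$. ∎

### D.3 Proof of Part (b)

**Construction.** In each round of a war of attrition, a fair coin selects a mover. The mover either concedes, by an action of reference probability $\kappa$, or continues. Put

$$\ell(x)=\log(\kappa+(1-\kappa)e^x),\qquad\varphi(x)=\kappa e^{-\ell(x)}.$$

These are the value and the concession probability of a mover whose continuation value is $x$. Adding a first round transforms payoffs by

$$\Phi_\kappa(x,y)=\tfrac12\big(\ell(x)+x+\varphi(y)(\beta-x),\ \ell(y)+y+\varphi(x)(\beta-y)\big).$$

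We can write $\Phi_\kappa=\mathrm{id}+\frac\kappa2G_\kappa$, where $G_\kappa$ is jointly smooth near $\kappa=0$ and

$$G_0(x,y)=\big(e^{-x}-1+e^{-y}(\beta-x),\ e^{-y}-1+e^{-x}(\beta-y)\big).$$

**An unstable fixed point.** Let $\nu_0$ solve $e^{\nu_0}=1+\beta-\nu_0$. Since $\beta>2+\log3$, we have $\log3<\nu_0<\beta/2$. The field $G_0$ vanishes at $(\nu_0,\nu_0)$. Its Jacobian there has eigenvalue $-1-e^{-\nu_0}$ along $(1,1)$ and eigenvalue $1-3e^{-\nu_0}>0$ along $(1,-1)$.

Apply the implicit function theorem on the diagonal. For a small fixed $\kappa>0$, the map $\Phi_\kappa$ has a fixed point $(\nu,\nu)$ with $1<\nu<\beta/2$. By symmetry and continuity, its eigenvalue along $(1,1)$ lies in $(0,1)$ and its eigenvalue along $(1,-1)$ exceeds $1$.

Write nearby points as $(\nu+g+d,\ \nu+g-d)$. By Taylor's theorem there are $\zeta>1$ and $d_*>0$ such that the image $(g',d')$ satisfies

$$|g|\le d\le d_*\quad\Longrightarrow\quad d'\ge\zeta d\ \text{ and }\ |g'|\le d.\tag{13}$$

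**Amplification.** Since $m<1<\nu<\beta/2$, some lottery between a race and a draw has payoff exactly $(\nu,\nu)$. Let $\omega>0$ be the weight of this draw, and shrink $d_*$ so that $d_*\le\omega\beta/2$. Replacing this draw by the unknown coin gives $g_0=0$ and $d_0=\omega\beta\epsilon$.

Place $k$ rounds of attrition before the lottery, and let $(g_j,d_j)$ describe the payoff with $j$ rounds remaining. By continuity, some $\epsilon\le1/2$ gives $\max_{j\le k}d_j=d_*$. Then (13) applies at every round, so $d_k=d_*$ and $\epsilon\le\zeta^{-k}/2$.

At least one player's value now differs from $\nu$ by $d_*$ or more. Add one more round at the start. Since $|\varphi'|$ is bounded away from zero on $[0,\beta]$, that player's initial concession probability differs between the two games by a constant depending only on $\beta$.

Both games are turn-based, so their equilibria are unique. Inequality (12) applies whenever $n\le\zeta^{2k}/4$. As $H-k$ depends only on $\beta$, this proves (b). ∎

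## E Proofs for the Nash Gap

### E.1 Proof of Proposition 5.5

Let $e_h=\tilde Q_h-\mathcal T_h\hat V_{h+1}$. The output is an exact equilibrium of the game whose reward vectors are increased by $e_h$.

Let $\pi'$ differ from $\hat\pi$ only in Player $i$'s policy. Telescoping (2) shows that this deviation loses exactly $\Lambda=\mathrm{KL}(\mathbb P^{\pi'}\|\mathbb P^{\hat\pi})$ in the modified game. With $G=\sum_he_{h,i}$, its gain in the true game is

$$-\Lambda+\mathbb E_{\hat\pi}G-\mathbb E_{\pi'}G\le-\Lambda+\|G\|_\infty\sqrt{2\Lambda}\le\tfrac12\|G\|_\infty^2.$$

The regression bound (7) holds at every stake and completes the proof. ∎

### E.2 Proof of Theorem 5.6

Chen, Deng and Teng (2009) prove that it is PPAD-hard to find an additive $1/N$-approximate Nash equilibrium of an $N\times N$ bimatrix game $(A,B)$ with entries in $[0,1]$. We reduce from this problem, with $N$ large and $\beta=N^2$.

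The first step has uniform references. After actions $(a,b)$, Player 1 wins with probability $A_{ab}/4$ and Player 2 wins with probability $B_{ab}/4$. The remaining probability is split equally between states $s^1$ and $s^2$, so each is reached with probability at least $1/4$.

At $s^i$, Player $i$ alone chooses whether to win or lose. The winning action has reference probability $\kappa$, a power of $1/2$ with $\beta\le\kappa e^\beta\le4\beta$. This game can be constructed in polynomial time.

The optimal policy at $s^i$ loses with probability at most $1/\beta$, and its value lies in $[\log\beta,\log(1+4\beta)]$. Suppose that $\mathrm{Gap}(\pi)\le\beta^{-2}$. Considering a deviation only at $s^i$ shows that the KL divergence from $\pi$ to this optimal policy is at most $4\beta^{-2}$. By Pinsker's inequality, the mover loses with probability at most $3/\beta$. Both players' values at $s^i$ therefore lie in $[0,c\log N]$.

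It follows that the first-step payoff matrices are within $c\log N$ of $(\beta A/4,\beta B/4)$. Every first-step KL penalty lies in $[0,\log N]$. Considering deviations only at the first step, we conclude that the first-step policies form a $c(\log N)/N^2$-approximate Nash equilibrium of $(A,B)$. For large $N$ this error is below $1/N$. ∎
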